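# Understanding the Limits of Modality-wise Shift Bounds for Multimodal LLMs: A Stability Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh et al. (2025a) measure the performance gap of a multimodal large language model (MLLM) by the effective mutual information difference (EMID). They bound it by Jensen-Shannon (JS) divergences between selected marginals and conditionals. We study the best possible bound of this kind for an arbitrary list of such terms over finitely many finite-valued variables.

For large response alphabets, the worst-case EMID is given to leading order by two shortest-path lengths. For bounded but sufficiently large alphabets, a small probability floor $c$ and total divergence $e\le1$, every list has one of three worst-case orders: $\sqrt e$, $\min\{1,\sqrt{e/c}\}$, or $1$. For unbounded alphabets, every list that determines the query-response distribution under positivity gives a bound of order $\sqrt e/c$, times the logarithm of the response alphabet size. We construct lists with side variables showing that this exponent of $1/c$ cannot be lowered. Without side variables it is at most $1/2$.

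## 1. Introduction

A shift in multimodal data is easier to interpret when it is split into parts: a change in the images, in the text, or in their relation. Oh et al. (2025a) use such a split to state an upper bound on EMID, and leave tighter bounds and lower limits as future work. Later papers use other parts, such as internal representations (Oh et al., 2025b) or three input components (Li et al., 2025). Each bound is derived for one list of divergences. We ask:

> ***Given any list of marginal and conditional divergences, what is the best EMID guarantee it supports?***

It is not enough to know whether the listed conditionals determine the distribution. Such arguments usually need positivity, and positivity alone gives no error bound (Kenig, 2023). Under a floor $c$ on all probabilities, each use of positivity costs a power of $1/c$, so a complicated list could seemingly cost any power. We show that these costs do accumulate, but only up to a universal exponent, which we find.

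Our contributions are the following.

- We determine the upper and lower limits of EMID for every list, with the exact leading constant for large response alphabets (Theorem 4.1).
- We prove that identification under positivity always implies a stability inequality with constant one (Theorem 4.3). This yields a three-way classification on bounded alphabets (Theorem 4.4).
- We show that the worst exponent of $1/c$ over all determining lists and finite alphabets is exactly $1$, as a supremum (Theorem 4.5).

## 2. Preliminary

**Random variables and distributions.** Let $V$ be a set of $n$ finite-valued variables. It contains the query modalities $X=\{X_1,\dots,X_m\}$, $m\ge1$, and the response $Y$, whose alphabet has size $K$. Put $T=X\cup\{Y\}$. The remaining variables, such as annotations, are *side variables*. They may appear in a bound but are not given to the model.

We write $Z_S$ for the variables in $S$, and call an event $\{Z_S=z\}$ an *$S$-cell*. The training and test distributions $P,Q$ live on the product space $\Omega$. They have *floor* $c$ if $P,Q\ge c$ everywhere on $\Omega$. Logarithms are natural.

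**EMID.** A model $P_\theta$ is any conditional distribution of the response given the query. Following Oh et al. (2025a),

$$\mathrm{EMID}=\big[I(P_X\otimes P_\theta)-I(P_{XY})\big]-\big[I(Q_X\otimes P_\theta)-I(Q_{XY})\big].$$

Their output discrepancy is $\Delta=D_{\rm JS}(P_{Y_\theta}\|P_Y)+D_{\rm JS}(Q_{Y_\theta}\|Q_Y)$, where $Y_\theta$ is the model's response. Exchanging $P$ and $Q$ negates EMID and preserves all our constraints. The lower limit of EMID is therefore always the negative of its upper limit.

**Lists of shift terms.** A *term* is a pair $(B,U)$ with $B\subsetneq U\subseteq V$, also written $U\setminus B\mid B$. Its size is

$$J(B,U)=D_{\rm JS}(P_U\|Q_U)-D_{\rm JS}(P_B\|Q_B)=I(E;Z_U\mid Z_B).$$

Here $E$ is a uniform sign that selects $P$ when $E=1$ and $Q$ otherwise. For $B=\emptyset$, this is a marginal JS divergence. A *list* $F$ is a set of $r$ terms, and $J_F$ is the sum of their sizes.

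Oh et al. measure conditional shifts by

$$\bar D_{\rm JS}=\sum_b\big(P_B(b)+Q_B(b)\big)D_{\rm JS}(P_{U|b}\|Q_{U|b}).$$

We have $J\le\bar D_{\rm JS}$, and $\bar D_{\rm JS}\le4J$ when $1/3\le P/Q\le3$ (Lemma A.1).

## 3. Motivation

**The response alphabet matters.** Let the image be uniform on $K$ symbols and the text constant. Let $Y$ be independent and uniform under $P$, and equal to the image under $Q$. A model that answers uniformly has $\mathrm{EMID}=\log K$, while $\Delta$ and all input divergences vanish. Theorem 4.6 of Oh et al. (2025a) would give at most $4(\log2)^{1/4}$, so it fails for $K\ge39$. The cause is the alphabet-free entropy estimate in their Lemma D.4. We use their definitions but none of their inequalities.

**A third modality matters.** Let $u$ be uniform on $\mathbb Z_3$. Let $s$ be an independent bit that is $0$ with probability $3/4$ under $P$ and $1/4$ under $Q$. Take the modalities $u,\ u+s,\ u+2s$, and attach to the first an independent symbol $W$, uniform on $K$ values. Put $Y=W$. The model answers $W$ if $s=0$ and uniformly otherwise.

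Each modality has the same marginal under $P$ and $Q$, and the same conditional given the other two. Also $Y|X$ is unchanged and $\Delta=0$. Yet $\mathrm{EMID}=\frac12\log K$. The three-component bound stated by Li et al. (2025) evaluates to zero on this example.

**Our position.** The first example calls for a different scale. The second shows that the list itself can be inadequate. It uses zero probabilities, so a floor, as in Theorem 4.4 of Oh et al. (2025a), is a natural remedy. We treat the list as the object of study and compute what the remedy costs.

## 4. Information-theoretic Analysis on the Limits of EMID Bounds

All proofs are in Appendix A.

### 4.1. The Optimal Bound Without a Floor

A *route* to $S$ is a sequence of terms $(B_1,U_1),\dots,(B_p,U_p)$ of $F$ with $B_1=\emptyset$, $B_{i+1}\subseteq U_i$ and $S\subseteq U_p$. Give each term a budget $w(B,U)\ge0$. Let $d(S)$ be the least total budget of a route to $S$, with $d(\emptyset)=0$ and $d(S)=\infty$ if there is no route. Define

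$$\psi(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big],$$

and let $t_S\in[0,1]$ solve $\psi(t_S)=\min\{d(S),\log2\}$. For small $d(S)$ we have $t_S\sim\sqrt{2d(S)}$.

**Theorem 4.1 (Shortest-path law).** *Fix a list, its budgets and $K$. Take the supremum over all finite alphabets with $K$ responses, all models, and all $P,Q$ with $J(B,U)\le w(B,U)$ for every term. Then*

$$(t_X+t_T)(\log K-2^n)\ \le\ \sup\mathrm{EMID}\ \le\ (t_X+t_T)(\log K+6).$$

> **Implication.** To leading order, only the cheapest routes to the query and to the query-response pair matter. If $T$ has no route, EMID can be of order $\log K$ while every listed term is zero.

### 4.2. From Identification to Stability

**Definition 4.2.** A list is *routed* if $T$ has a route. It is *determining* if $J_F=0$ implies $P_T=Q_T$ for all strictly positive $P,Q$ on all finite alphabets.

Routed lists are determining, but the converse fails. To quantify identification, we use Hilbert's projective distance $d_H(p,p')=\max\log(p/p')-\min\log(p/p')$.

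**Theorem 4.3 (Automatic stability).** *A list $F$ is determining if and only if all strictly positive $P,Q$ on finite alphabets satisfy*

$$d_H(P_T,Q_T)\le\sum_{(B,U)\in F}\ \sum_b d_H(P_{U|b},Q_{U|b}).$$

The proof shows that the ranges of the likelihood ratio within the conditioning cells cover its whole range on $T$. A single uncovered value can be turned into an exact counterexample to identification.

### 4.3. Characterizing the Cost of a Probability Floor

Let $\mathcal E_F(e,c,q)$ be the supremum of EMID over all models and all $P,Q$ with floor $c$ and $J_F\le e$, where each alphabet has at most $q$ symbols.

**Theorem 4.4 (Bounded alphabets).** *There is $c_0(n)>0$ such that, for $q\ge2^{2^{n-1}+1}$, $0<c\le c_0(n)$ and $0<e\le1$,*

$$\mathcal E_F(e,c,q)\asymp\begin{cases}\sqrt e&\text{if }F\text{ is routed},\\ \min\{1,\sqrt{e/c}\}&\text{if }F\text{ is determining but not routed},\\ 1&\text{if }F\text{ is not determining}.\end{cases}$$

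*The implied constants depend only on $n$ and $q$. The same orders hold with $\bar D_{\rm JS}$ in place of $J$. If $F$ contains $Y|X$, they also hold under the additional constraint $\Delta\le e$.*

> **Implication.** On bounded alphabets, a list that needs positivity costs one factor $c^{-1/2}$, however often the identification argument uses it.

**General scenario.** When the alphabets can grow, the cost can be larger.

**Theorem 4.5 (Arbitrary finite alphabets).**

*(a) If $F$ is determining and $P,Q$ have floor $c$, every model satisfies*

$$|\mathrm{EMID}|\le(\log K+6)\sqrt{\frac{2r|\Omega|J_F}{c}}\le(\log K+6)\frac{\sqrt{2rJ_F}}{c}.$$

*(b) If, in addition, there are no side variables, then*

$$|\mathrm{EMID}|\le3^n(\log K+6)\sqrt{2J_F/c}.$$

*(c) For every $\gamma<1$ there is a determining list, with two query modalities and finitely many side variables, with the following property. For all sufficiently small $c$, there are $P,Q$ with floor $c$ and a model such that $K=2$, $\Delta=0$, $1/3\le P/Q\le3$, and*

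$$\mathrm{EMID}\ge c^{-\gamma}\sqrt{J_F}>0.$$

> **Implication.** The factor $1/c$ in (a) cannot be replaced by a smaller power, even with a constant that depends on the list. By (b) and Theorem 4.4, exceeding the order $c^{-1/2}$ requires both side variables and growing alphabets.

## 5. Validation on Explicit Lists

Each list below also contains $Y|X$ and has no side variables.

| Query terms | Class | Order in Theorem 4.4 |
|---|---|---|
| Two modalities: both marginals and both conditionals | routed | $\sqrt e$ |
| Two modalities: both conditionals | determining, not routed | $\min\{1,\sqrt{e/c}\}$ |
| $m\ge3$: each marginal, and each modality given all others | determining, not routed | $\min\{1,\sqrt{e/c}\}$ |
| $m\ge2$: single-modality marginals | not determining | $1$ |

The first row is the list of Oh et al. (2025a). For it,

$$d(X)=\min\{w_v+w_{t|v},\ w_t+w_{v|t}\},\qquad d(T)=d(X)+w_{Y|X}.$$

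In the next two rows, no route reaches a set of two variables. These lists are still determining: if their terms vanish, the likelihood ratio depends on no variable and is constant. The last list misses a shift in the parity of $m$ bits.

## 6. Related Works

**Information-theoretic analysis of shifts.** Splitting a shift into marginal and conditional parts goes back at least to Federici et al. (2021) and Shui et al. (2022). The former also use a selection variable like $E$. Oda (2026) studies an exact covariate-concept split based on a conditional JS discrepancy. These works and the EMID bounds cited above concern particular lists. The function $\psi$ is the known sharp comparison between JS divergence and total variation (Sason, 2015).

**Conditional specification and approximate implication.** Whether conditionals determine a distribution is a classical question (Brook, 1964; Gelman and Speed, 1993; Arnold et al., 2001). Our stability question is an instance of the relaxation problem of Kenig and Suciu (2020). The closest earlier result is Theorem 4.1 of Kenig (2023): the intersection axiom admits no uniform approximation factor, even for positive distributions. That axiom corresponds to the two conditionals in our second row. We give the rate at which the factor diverges, and treat all lists. Theorem 4.3 is similar in spirit to the entrywise perturbation bound of O'Cinneide (1993) for stationary distributions.

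**Tools.** Routes are analogous to chains of subset dependencies (Sagiv and Walecka, 1982). Our parity encoding is standard secret sharing (Benaloh and Leichter, 1988). The realizability of monotone information profiles, which underlies Theorem 4.1, is known for non-perfect schemes (Farràs et al., 2014). The proof of Theorem 4.5(c) uses the cyclic implication of Studený (1992) and a path resembling a snake-in-the-box code (Kautz, 1958). The main new arguments are the threshold argument in A.3 and the amplification construction in A.5.

## 7. Discussion

The quality of a modality-wise EMID bound depends on whether its list is routed, only determining, or neither.

**Practical implication.** A diagnostic for shift should contain a route to the query-response pair. For three or more modalities, conditioning each modality on the preceding ones and the response on the query provides one. A floor is a weak substitute, because $c\le1/|\Omega|$.

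**Limitation and future work.** Our results are worst-case statements about population quantities and unrestricted models. In Theorem 4.5(c), the list grows with $\gamma$, and the example makes the ratio of EMID to $\sqrt{J_F}$ large while EMID itself may be small. On unbounded alphabets with side variables, we do not determine the exponent of each individual list, or whether one list attains exponent $1$.

# Appendix

## A. Theoretical Analysis with Full Proof

### A.1. Basic lemmas

Put $M=(P+Q)/2$ and $f_S=(P_S-Q_S)/(P_S+Q_S)$. Then $f_S=\mathbb E_M[f_V\mid Z_S]$ has mean zero, and $D_{\rm JS}(P_S\|Q_S)=\mathbb E_M\psi(f_S)$. Norms without subscripts are in $L^2(M)$.

Since $\psi(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$ and $\psi''(t)=1/(1-t^2)$, Jensen's inequality and Taylor's theorem give

$$\psi(\|f_S\|)\le D_{\rm JS}(P_S\|Q_S)\le\|f_S\|^2,\qquad J(B,U)\ge\tfrac12\|f_U-f_B\|^2.\tag{1}$$

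If $|f_V|\le1/2$, which means $1/3\le P/Q\le3$, then also

$$J(B,U)\le\|f_U-f_B\|^2.\tag{2}$$

**Lemma A.1.** *We have $J\le\bar D_{\rm JS}$. If $|f_V|\le1/2$, then $\bar D_{\rm JS}\le4J$.*

*Proof.* On a cell $b$, the information between $E$ and $Z_U$ is a concave function of $\pi=\Pr(E=1\mid b)$. It vanishes at $0$ and $1$, and equals $D_b=D_{\rm JS}(P_{U|b}\|Q_{U|b})$ at $1/2$. It therefore lies between $2\min(\pi,1-\pi)D_b$ and $2\max(\pi,1-\pi)D_b$. Averaging gives

$$\sum_b\min\{P_B(b),Q_B(b)\}D_b\le J\le\sum_b\max\{P_B(b),Q_B(b)\}D_b,$$

and both claims follow. ∎

**Lemma A.2.** *Every model satisfies*

$$|\mathrm{EMID}|\le(\|f_X\|+\|f_T\|)(\log K+6)\le2\|f_T\|(\log K+6).$$

*Proof.* Let $\iota=\log\frac{M(x,y)}{M(x)M(y)}$ on the support of $M_T$. Then

$$I(P_{XY})-\mathbb E_P\iota=D_{\rm KL}(P_T\|M_T)-D_{\rm KL}(P_X\|M_X)-D_{\rm KL}(P_Y\|M_Y).$$

By data processing, this has absolute value at most $D_{\rm KL}(P_T\|M_T)$. The same holds for $Q$, so

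$$|I(P_{XY})-I(Q_{XY})|\le2\big|\mathbb E_M[f_T(\iota-\tfrac12\log K)]\big|+2D_{\rm JS}(P_T\|Q_T).$$

We have $\mathbb E_M\exp(-\iota)\le1$ and $\mathbb E_M\exp(\iota)\le K$. Hence the distance from $\iota$ to $[0,\log K]$ exceeds $u$ with probability at most $2\exp(-u)$, and its norm is at most $2$. Cauchy-Schwarz, (1) and $\|f_T\|\le1$ now bound the last display by $\|f_T\|(\log K+6)$.

The same argument applies to $P_X\otimes P_\theta$ and $Q_X\otimes P_\theta$, with $f_X$ in place of $f_T$. Finally, $\|f_X\|\le\|f_T\|$. ∎

The next lemma is a converse. Write $\mathrm{TV}=\max_A|P_T(A)-Q_T(A)|=\mathbb E_M|f_T|$.

**Lemma A.3.** *Let $P,Q$ have floor $c$. One can append a bit to each variable of $T$ so that every $f_S$ and every term size is unchanged, the new pair has floor $2^{-n-1}c$, and some model has $|\mathrm{EMID}|\ge\mathrm{TV}/16$ and $\Delta\le J(X,T)$.*

*Proof.* Consider two extensions. In the first, the bits are independent and uniform. The second differs only on $A=\{P_T>Q_T\}$. There the parity is even with probability $3/4$, and the bits are uniform given their parity.

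In both extensions, any proper subset of the bits is uniform and independent of $(E,Z_V)$. A set that sees all the bits already knows whether $A$ occurred. Thus every $f_S$ and every term size is unchanged. Each bit pattern has conditional probability at least $2^{-n-1}$.

The two extensions have the same query law and the same response law. The second increases the query-response information by $\Pr(A)\psi(1/2)$. For a fixed model, their EMIDs therefore differ by $\psi(1/2)\mathrm{TV}\ge\mathrm{TV}/8$ in absolute value. One of them has $|\mathrm{EMID}|\ge\mathrm{TV}/16$.

Use the model $M_{Y|X}$ with a uniform bit appended. Data processing and $D_{\rm JS}\le\frac12D_{\rm KL}$ give

$$\Delta\le\tfrac12D_{\rm KL}(P_T\|P_X\otimes M_{Y|X})+\tfrac12D_{\rm KL}(Q_T\|Q_X\otimes M_{Y|X})=J(X,T).\qquad∎$$

**Sharing.** Choose a family of nonempty sets $R\subseteq V$, called *keys*, and random signs $\sigma_R$ jointly distributed with $E$. Independently for each key, give its variables uniform signs conditioned to have product $\sigma_R$. Each variable consists of its shares, of which there are at most $2^{n-1}$. An incomplete set of shares is independent noise, so

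$$D_{\rm JS}(P_S\|Q_S)=I\big(E;(\sigma_R)_{R\subseteq S}\big).\tag{3}$$

**Lemma A.4.** *Given biases $t_R\in[0,1]$ for the keys, there is a sharing pair with $\mathbb E[\sigma_R\mid E]=t_RE$ and*

$$D_{\rm JS}(P_S\|Q_S)=\psi\big(\max\nolimits_{R\subseteq S}t_R\big),\qquad|f_V|\le\max\nolimits_Rt_R,$$

*where an empty maximum is $0$. The distribution $Q$ is obtained from $P$ by relabeling each alphabet. If the biases are distinct and lie in $(0,1)$, the pair is strictly positive.*

*Proof.* Order the keys by decreasing bias. Starting from $E$, which has bias $1$, obtain each sign from the previous one by multiplying by an independent sign. Its mean is the ratio of the two biases, with $0/0=0$.

In this Markov chain, the earliest member of any subfamily is sufficient for $E$. With (3), this gives the formula, and averaging the posterior of $E$ gives the bound on $f_V$. Negating one share of each key turns $P$ into $Q$. With distinct biases in $(0,1)$, every sign pattern has positive probability. ∎

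### A.2. Proof for the shortest-path law

*Upper bound.* JS divergence is monotone in the set of variables. Summing along a route gives $D_{\rm JS}(P_S\|Q_S)\le d(S)$. By (1), $\|f_S\|\le t_S$, and Lemma A.2 applies.

*Lower bound.* We may assume $\log K>2^n$, since otherwise $P=Q$ suffices. Apply Lemma A.4 with all nonempty sets as keys and the biases of Section 4.1. As $d$ is monotone,

$$D_{\rm JS}(P_S\|Q_S)=\min\{d(S),\log2\}.$$

Since $d(U)\le d(B)+w(B,U)$, all budgets are respected.

Let $k=\lfloor K2^{-2^{n-1}}\rfloor$, so that $\log k\ge\log K-2^n$. Append symbols $W_i\in\mathbb Z_k$ to the variables of $T$. They are independent and uniform if $\sigma_T=1$, and uniform subject to having sum zero if $\sigma_T=-1$. As in Lemma A.3, this changes no term size. Pad the response alphabet to size $K$ with unused symbols.

The query-response information equals the information between their shares plus $\Pr(\sigma_T=-1)\log k$. The first summand is the same under $P$ and $Q$, by the relabeling property. Hence $I(Q_{XY})-I(P_{XY})=t_T\log k$.

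Let the model output $\sum_{i\in X}W_i$ if $\sigma_X=1$, and a uniform element of $\mathbb Z_k$ otherwise. Its information is $\Pr(\sigma_X=1)\log k$, which is larger under $P$ by $t_X\log k$. Thus $\mathrm{EMID}=(t_X+t_T)\log k$. ∎

### A.3. Proof for automatic stability and the upper bounds

Let $P,Q$ be strictly positive. For a term $(B,U)$ and a $B$-cell $b$, let $I_{B,U,b}$ be the smallest closed interval containing the values of $f_U$ on $b$. It contains $f_B(b)$. Let $I_T=[\min f_T,\max f_T]$.

**Lemma A.5.** *Suppose $I_T$ has positive length and is not covered by the intervals $I_{B,U,b}$, $(B,U)\in F$. Then there is a strictly positive sharing pair with $J_F=0$ and $\mathrm{TV}\ge2^{-n-1}$. Its biases are distinct multiples of $2^{-n-1}$ in $(0,1/2]$.*

*Proof.* The uncovered part of $I_T$ is relatively open. Choose an uncovered $\tau$ in the interior of $I_T$ that is not a value of any $f_S$. Define

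$$\nu=(f_V-\tau)M,\qquad A_S=\{f_S>\tau\}\subseteq\Omega.$$

An $S$-cell has $\nu$-mass $M(\text{cell})(f_S-\tau)\ne0$. So $A_S$ is the unique maximizer of $\nu$ among the events that depend only on $Z_S$.

Let $\partial S\subseteq S$ be the set of coordinates on which the indicator of $A_S$ depends. Since $\Omega$ is a product, $A_S$ is determined by $Z_{\partial S}$. Uniqueness gives $A_{\partial S}=A_S$, and hence $\partial\partial S=\partial S$.

Take as keys the nonempty sets of the form $\partial S$. There are two cases for a set $S$.

- If $\partial S=\emptyset$, then $A_S$ is $\emptyset$ or $\Omega$. It is also the maximizer for every subset of $S$, so $S$ contains no key.
- If $\partial S\ne\emptyset$ and $R\subseteq S$ is another key, then $A_R\ne A_S$, because $\partial R=R\ne\partial S$. Uniqueness gives $\nu(A_R)<\nu(A_{\partial S})$.

Assign distinct biases of the stated form in increasing order of $\nu(A_R)$, breaking ties arbitrarily. In the pair of Lemma A.4, the JS divergence on $S$ is $\psi(t_{\partial S})$, where $t_\emptyset=0$.

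Since $\tau$ is uncovered, $A_U=A_B$ for every term. So $\partial U=\partial B$, and $J_F=0$ in the new pair. Since $\tau$ is interior to $I_T$, the event $A_T$ is nontrivial and $\partial T$ is a key. Its sign is determined by $Z_T$, so $\mathrm{TV}\ge t_{\partial T}$. ∎

**Proof of Theorem 4.3.** If $F$ is determining, Lemma A.5 shows that $I_T$ is a point or is covered. Apply the increasing map $f\mapsto\log\frac{1+f}{1-f}$. The images of $I_T$ and $I_{B,U,b}$ have lengths $d_H(P_T,Q_T)$ and $d_H(P_{U|b},Q_{U|b})$, which proves the inequality. Conversely, if $J_F=0$, its right side vanishes and $P_T=Q_T$. ∎

**Proof of Theorem 4.5(a).** A mean-zero variable has norm at most half its range. Use the covering, and then Cauchy-Schwarz over at most $r|\Omega|$ cells, each of mass at least $c$. With (1), we get

$$2\|f_T\|\le|I_T|\le\sum_{(B,U)\in F}\ \sum_{U\text{-cells}}|f_U-f_B|\le\sqrt{r|\Omega|}\sqrt{2J_F/c}.$$

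Now apply Lemma A.2 and $|\Omega|\le1/c$. ∎

**Proof of Theorem 4.5(b).** Here $T=V$. For every nonempty $S$, some term has $S\subseteq U$ and $S\not\subseteq B$. Otherwise Lemma A.4 with the single key $S$ would show that $F$ is not determining.

Put $\eta=\sqrt{2J_F/c}$. By (1), $|f_U-f_B|\le\eta$ pointwise for every term. Let $\omega(S)$ be the largest oscillation of $f_V$ on an $S$-cell, so that $\omega(V)=0$.

If two points agree on $S\cap B$, a third point agrees with the first on $S$ and with the second on $B$. Hence $\omega(S\cap B)\le\omega(S)+\omega(B)$. For the term above, $|f_V-f_U|\le\omega(S)$, so $\omega(B)\le2\omega(S)+2\eta$. Together,

$$\omega(S\cap B)+\eta\le3\big(\omega(S)+\eta\big).$$

Starting from $V$, we reach $\emptyset$ in at most $n$ such steps. Thus $2\|f_T\|\le\omega(\emptyset)\le3^n\eta$, and Lemma A.2 applies. ∎

### A.4. Proof for bounded alphabets

If $F$ is routed, a route without repeated terms gives $D_{\rm JS}(P_T\|Q_T)\le J_F$. The upper bounds of Theorem 4.4 then follow from (1), Lemma A.2, Theorem 4.5(a) and $|\mathrm{EMID}|\le2\log q$.

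For the lower bounds, we construct sharing pairs with $|f_V|\le1/2$ and $\mathrm{TV}$ of the required order. We then apply Lemma A.3, exchanging $P$ and $Q$ if necessary. The resulting alphabets have at most $2^{2^{n-1}+1}$ symbols. The claims about $\bar D_{\rm JS}$ and $\Delta$ follow from Lemmas A.1 and A.3. Note that $r\le3^n$.

*Routed lists.* Use the single key $T$ with bias $t=\frac12\sqrt{e/r}$. Then $J_F\le r\psi(t)\le e$ and $\mathrm{TV}=t$. The floor is at least $2^{-n-1}$.

*Determining lists that are not routed.* Take as keys all nonempty sets that have no route. These include $T$. Let $\xi$ be a sign with conditional mean $tE$, where $t\le1/2$. With probability $1-\lambda$, set every $\sigma_R$ equal to $\xi$. With probability $\lambda$, make them independent and uniform.

A set with a route contains no key, so its JS divergence is zero. By (3) and data processing, a key has JS divergence between $\psi((1-\lambda)t)$ and $\psi(t)$. If $(B,U)\in F$ and $U$ is a key, then $B$ is a key. Hence every term has size at most

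$$\psi(t)-\psi((1-\lambda)t)\le\lambda t\operatorname{artanh}t\le2\lambda t^2.$$

Also $\mathrm{TV}\ge(1-\lambda)t$, and the floor is at least $\lambda2^{-n2^{n-1}}$. Choose

$$\lambda=2^{n2^{n-1}+n+1}c,\qquad t=\min\Big\{\tfrac12,\sqrt{e/(2r\lambda)}\Big\},$$

with $c_0(n)$ small enough that $\lambda\le1/2$.

*Lists that are not determining.* Take a positive pair with $J_F=0$ and $P_T\ne Q_T$. The intervals $I_{B,U,b}$ are points and $I_T$ is not, so Lemma A.5 applies. For each $n$ it produces one of finitely many positive pairs. Their floors are therefore bounded below in terms of $n$. ∎

### A.5. Proof for the optimality of the exponent

We first build a gadget whose terms force a sign $a$ to be uninformative, but which amplifies errors by about $q^{k-4}$ using $k$ digits in base $q$. We then stack $L$ layers of gadgets. All gadgets in a layer share their digits, and all layers share one rare event that provides positivity. These two economies keep $1/c$ close to the total amplification.

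In this subsection, $f$ and $g$ are arbitrary real functions. A subscript $S$ denotes conditional expectation given $Z_S$ under the positive distribution in use. The *error* of a term $(B,U)$ is $f_U-f_B$.

**Lemma A.6 (standard).** *Signed measures on several sets of finite-valued variables have a common extension if their marginals agree on all pairwise intersections.*

*Proof.* For each variable, choose a basis of functions that includes $1$. A signed measure is specified freely by its integrals of products of basis functions. If the nonconstant factors of a product lie in one of the given sets, use the integral prescribed there. This is unambiguous by assumption. Set all other integrals to zero. ∎

**The gadget.** Fix an even $k\ge6$ and $q\ge3$. The variables are a sign $a$, digits $y_1,\dots,y_k\in\mathbb Z_q$, and tags $s_1,\dots,s_k$. Each tag consists of a sign and one of five marks. With indices modulo $k$, put

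$$B_j=\{y_i:i\ne j,j+1\}\cup\{s_j\},\qquad U_j=\{y_i:i\ne j\}\cup\{s_{j-1},s_j\}.$$

Then $U_j\cap U_{j+1}=B_j$. The gadget has $k$ *cycle terms* $(B_j,U_j)$ and one *relay term* $(B_1,B_1\cup\{a\})$.

**A long path.** Order $\mathbb Z_q^{k-2}$ so that each step adds $1$ to one coordinate. Such an order exists by induction: alternate $q-1$ steps in the first coordinate with one step of an order for the other coordinates.

Complete each vector with $y_{k-1},y_k$ so that the odd-indexed digits and the even-indexed digits both sum to zero. Split each move into two steps: increment the digit, then decrement its check digit. Keep the first $N=2q^{k-2}-2$ points, $z_1,\dots,z_N$.

The *type* of a point is its pair of digit sums, which is $(0,0)$, $(1,0)$ or $(0,1)$. The points are distinct, since no two have the same type and the same first $k-2$ digits. Define the marks by

$$m_j(y)=\begin{cases}\text{off}&\text{if }y\text{ is not on the path},\\ *&\text{if }y\text{ is an endpoint of a step in direction }j,\\ \text{the type of }y&\text{otherwise}.\end{cases}$$

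Since $j$ and $j+1$ have opposite parity, a point is determined by its type and its digits outside $\{j,j+1\}$. A step in direction $j$ joins type $(0,0)$ to the type given by the parity of $j$. So those digits and $m_j$ distinguish all path points, except for the two endpoints of each step in direction $j$.

Let $\Pi_j$ be the resulting partition of $\{1,\dots,N\}$. Its blocks are singletons and consecutive pairs. Every consecutive pair is a block of some $\Pi_j$.

**The gadget's distribution.** Let $\chi(y)=-1$ on the first half of the path and $\chi(y)=1$ elsewhere. Under $\mu_0$, the variables $a$ and $y$ are independent and uniform, and

$$s_j=(\sigma,m_j(y)),\qquad\sigma=a\chi(y).$$

Put $\mu_\rho=(1-\rho)\mu_0+\rho\,\mathrm{Unif}$ and $\rho_0=1/(4k^2N^3q^2)$. Negating $a$ and all tag signs preserves $\mu_\rho$. Call a function or measure *odd* if this operation negates it.

**Lemma A.7.** *For $0<\rho\le\rho_0$ there is an odd function $g$ such that, under $\mu_\rho$:*

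1. *each cycle term has error at most $1$ in absolute value, and zero on $U_j$-cells of $\mu_0$-mass zero;*
2. *the relay term has zero error;*
3. *$g_{\{a\}}=Ca$ with $C\ge q^{k-4}/8$.*

*Proof.* A block $\beta\in\Pi_j$ and a sign $\sigma$ specify a $B_j$-cell. Its mass is

$$\frac{(1-\rho)(|\beta|+\kappa)}{2q^k},\qquad\text{where }\ \kappa=\frac{\rho q^2}{5(1-\rho)}\le\frac1{4k^2N^3}.\tag{4}$$

Let $\bar\beta$ be the mean of the positions in $\beta$. For $p\in\beta$, put $\varepsilon_j(p)=2p-2\bar\beta\in\{0,\pm1\}$. We regard a function of blocks also as a function of positions. The system

$$(|\beta|+\kappa)h_j(\beta)=\sum_{p\in\beta}\big(h_{j+1}(p)+\varepsilon_{j+1}(p)\big),\qquad\beta\in\Pi_j,\tag{5}$$

is strictly diagonally dominant, so it has a unique solution.

*The solution is nearly linear along the path.* Put $\ell_j(\beta)=2\bar\beta-p_0$, with $p_0$ chosen so that $\ell$ sums to zero over all pairs $(j,\beta)$. Then $|\ell|\le2N$, and $v=h-\ell$ satisfies

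$$(|\beta|+\kappa)v_j(\beta)-\sum_{p\in\beta}v_{j+1}(p)=-\kappa\ell_j(\beta).\tag{6}$$

Form a graph on the pairs $(j,\beta)$. For every $j$ and $p$, draw an arc from the block of $p$ in $\Pi_j$ to its block in $\Pi_{j+1}$. This graph is connected and has at most $kN$ vertices. The in-degree and out-degree of $(j,\beta)$ both equal $|\beta|$.

Summing (6) gives $\sum v=0$. Let $\mathcal D$ be the sum of the squared differences of $v$ across arcs. Multiplying (6) by $v$ and summing gives

$$\tfrac12\mathcal D+\kappa\sum v^2=-\kappa\sum\ell v\le2\kappa kN^2\|v\|_\infty.$$

Since $\sum v=0$, Cauchy-Schwarz along a path from the maximum of $v$ to its minimum gives $\|v\|_\infty^2\le kN\mathcal D$. Hence $\|v\|_\infty\le4k^2N^3\kappa\le1$. It follows that $|h_1(p)-(2p-p_0)|\le2$, and therefore

$$\sum_p\chi(z_p)h_1(p)\ge N^2/2-2N\ge N^2/4.\tag{7}$$

*The solution comes from a single function.* Let $g_j$ equal $\sigma h_j(\beta)$ on the $B_j$-cell $(\beta,\sigma)$, and zero on all other $B_j$-cells. Regard $\varepsilon_j$ as a function of $y$ that is zero off the path. Let $\nu_j$ be the $U_j$-marginal of

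$$g_j\mu_\rho+(1-\rho)\sigma\varepsilon_j\mu_0,$$

and let $\nu_*$ be the $(B_1\cup\{a\})$-marginal of $g_1\mu_\rho$. These measures are odd. We check their intersections.

- The $B_j$-marginal of $\nu_j$ has density $g_j$, because $\varepsilon_j$ sums to zero on each block.
- The $B_j$-marginal of $\nu_{j+1}$ has the same density. The uniform part of $\mu_\rho$ contributes nothing, since $g_{j+1}$ is odd in the sign of $s_{j+1}\notin B_j$. The $\mu_0$ part has the required mass on the cells $(\beta,\sigma)$, by (4) and (5), and is zero on the other cells.
- Consequently $\nu_*$ agrees with $\nu_1$ and $\nu_2$ on $B_1$.
- Every other intersection consists of digits only, and odd measures have zero marginal there.

Take a common extension by Lemma A.6, and let $g$ be the density of its odd part with respect to $\mu_\rho$. Claims 1 and 2 follow from the definitions of $\nu_j$ and $\nu_*$. Finally,

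$$g_{\{a\}}=a(1-\rho)q^{-k}\sum_p\chi(z_p)h_1(p).$$

Claim 3 follows from (7), $\rho\le1/2$ and $N\ge q^{k-2}$. ∎

**Proof of Theorem 4.5(c).** Fix a number $L$ of layers, and put

$$\alpha_0=\tfrac12,\qquad\alpha_{i+1}=4^{-k^i}\alpha_i,\qquad\lambda=\tfrac12\alpha_L\rho_0q^{-2L},\qquad\delta_i=(32q^{4-k})^i.$$

For $i=0,\dots,L$ we construct variables $V_i\supseteq T$, a list $F_i$, a distribution $G_i$ and a function $f$. Conditional expectations are taken under

$$M_i=(1-\lambda)G_i+\lambda\,\mathrm{Unif}.$$

We call its components the *main* and *uniform* branches. The construction maintains four properties.

- **(P1)** $F_i$ is determining and does not depend on $q$. It consists of $k^i$ *active* terms and some *passive* terms.
- **(P2)** $V_i$ has $ki$ digits, and its other alphabets do not depend on $q$. The conditioning set of each active term contains $(k-2)i$ digits. Every point in the support of $G_i$ has mass at least $\alpha_iq^{-ki}$.
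- **(P3)** Passive terms have zero error. Each active term $(B,U)$ has error at most $\delta_i$ in absolute value, and zero on $U$-cells of $G_i$-mass zero.
- **(P4)** $X_1$ is a uniform sign under $M_i$, and $f_T=X_1$.

Start with $V_0=T=\{X_1,X_2,Y\}$, where $X_2$ and $Y$ have one symbol each. Take $G_0$ uniform, $f=X_1$, and the single active term $(\emptyset,T)$. Now suppose stage $i<L$ is given.

*Step 1: the new list.* Add $k$ digits $y$. For each active term $(B,U)$, add a private sign $a$ and private tags. Together with the shared digits, they form a gadget. Replace $(B,U)$ by the $k$ active terms

$$(B\cup B_j,\ B\cup U_j),\qquad j=1,\dots,k,$$

and the two passive terms

$$(B\cup B_1,\ B\cup B_1\cup\{a\}),\qquad(B\cup\{a\},\ U\cup\{a\}).$$

Keep the old passive terms.

To verify (P1), take any positive pair for which all terms of the new list vanish. Its JS divergence on $B\cup U_j$ equals that on $B\cup B_j$, which is at most that on $B\cup U_{j+1}$. Going around the cycle forces equality throughout. By (1), the likelihood ratios on all these sets are the same function.

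No gadget variable belongs to every $B_j$, so this function depends only on $Z_B$. The first passive term then shows that the ratio on $B\cup\{a\}$ depends only on $Z_B$. The second shows the same for $U$. Thus all old terms vanish, and the new list is determining.

*Step 2: the new distribution.* Let $(B,U)$ be an old active term. Consider a $B$-cell or $U$-cell that meets the support of $G_i$. By (P2), the conditional probability of the uniform branch on this cell is at most

$$\frac{\lambda q^{-(k-2)i}}{(1-\lambda)\alpha_iq^{-ki}}\le\rho_0\le\tfrac12.\tag{8}$$

Write $x$ for the old variables. Put $\phi=f_U-f_B$ and $\pi=\Pr(\text{main}\mid x_U)$. On the support of $G_i$, define $\zeta=\phi/(4\delta_i\pi)$. By (P3) and (8), $|\zeta|\le1/2$.

Under $G_{i+1}$, draw $x\sim G_i$ and an independent uniform $y$. Given these, draw the private signs independently, each with mean $\zeta(x)$ for its own term. Determine the tags from $a$ and $y$ as under $\mu_0$.

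This gives (P2). Under $M_{i+1}$, the marginal of $x$ is $M_i$, and $y$ is uniform and independent of $x$. Since $\phi$ vanishes on cells of $G_i$-mass zero,

$$4\delta_i\,\mathbb E[a\mid x_U]=\phi\tag{9}$$

on every $U$-cell.

Call a $B$-cell $b$ *live* if it meets the support of $G_i$. Averaging (9) gives $\mathbb E[a\mid b]=0$. The sign $a$ is unbiased on the uniform branch, so for live $b$ it is also unbiased on the main branch. Given a live $b$, the gadget therefore has law $\mu_{\rho(b)}$, with $0<\rho(b)\le\rho_0$ by (8). Let $g^b$ and $C_b$ be given by Lemma A.7.

*Step 3: the new function.* Prescribe signed measures through the following densities with respect to the marginals of $M_{i+1}$. The last two rows are repeated for each old active term.

| Variables | Density |
|---|---|
| $V_i$ and $y$ | $f(x)$ |
| $B$ and its gadget | $f_B+(4\delta_i/C_b)\,g^b$ on live $b$, and $f_B$ elsewhere |
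| $U$ and its sign $a$ | $f_B+4\delta_ia$ on live $b$, and $f_B$ elsewhere |

We check the intersections.

- Rows one and two meet in $B$ and $y$. Both give $f_B$, because $y$ is independent of $x$ and $g^b$ is odd.
- Rows one and three meet in $U$. Both give $f_U$, by (9) on live cells and by (P3) elsewhere.
- Rows two and three of the same term meet in $B\cup\{a\}$. They agree by claim 3 of Lemma A.7.
- Sets belonging to different terms meet inside the set of row one, where both agree with that row.

By Lemma A.6, a single function has all these conditional expectations. Take it as the new $f$.

Row one preserves (P4) and the old passive terms. The two new passive terms have zero error, by claim 2 and by the form of row three. By claims 1 and 3, the new active errors are at most $4\delta_i/C_b\le\delta_{i+1}$. Such an error is nonzero only if $b$ is live and the gadget cell has positive $\mu_0$-mass. In that case the combined cell has positive $G_{i+1}$-mass. This proves (P3) and completes the induction.

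*Step 4: the shift.* Let $F=F_L$. By (P4), $f$ has mean zero. Choose $\epsilon>0$ with $|\epsilon f|\le1/2$, and put

$$P=(1+\epsilon f)M_L,\qquad Q=(1-\epsilon f)M_L.$$

Then $\mathrm{TV}=\epsilon$ and $J(X,T)=0$. By (2) and (P3), $J_F\le k^L\epsilon^2\delta_L^2$. Also $J_F>0$, because $F$ is determining.

Apply Lemma A.3, exchanging $P$ and $Q$ if necessary. This gives $K=2$, $\Delta=0$ and $\mathrm{EMID}\ge\epsilon/16$. With constants $C_1,C_2>0$ that depend only on $k$ and $L$,

$$\frac{\mathrm{EMID}}{\sqrt{J_F}}\ge C_1q^{(k-4)L},\qquad P,Q\ge C_2q^{-(k+2)L-3k}.$$

The second bound holds because $M_L\ge\lambda\,\mathrm{Unif}$, the space has $O(q^{kL})$ points, and $\rho_0\ge q^{-3k}/(32k^2)$.

Given $\gamma<1$, choose $k$ and $L$ so that

$$\gamma'=\frac{(k-4)L}{(k+2)L+3k}>\gamma.$$

For small $c$, take the largest integer $q$ with $C_2q^{-(k+2)L-3k}\ge c$. The pair then has floor $c$, and the ratio is at least a constant times $c^{-\gamma'}$. This exceeds $c^{-\gamma}$ for all sufficiently small $c$. ∎
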